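# Second-order Dini conditions under generic perturbations: a sharp Sobolev threshold

Claude

*Autonomous unpublished manuscript*

**Abstract** Second-order sufficient conditions in terms of Dini derivatives are valid for $C^{1,1}$ problems and may fail for $C^1$ ones. We ask whether the failure disappears after a generic perturbation of the linear part of the objective function and of the right-hand sides. We consider conditions of Karush–Kuhn–Tucker type for $C^1$ problems in $\mathbf R^n$, $n\ge2$. The answer is affirmative if the objective function belongs to $W^{2,n}_{\rm loc}$ and the constraints belong to $W^{2,p}_{\rm loc}$ with $p>n-1$. For the objective function it is enough that the norm of its weak Hessian exceeds $s$ on a set whose measure is locally $o(s^{-n})$. The answer is also affirmative if all second-order Dini derivatives exist and are finite. In general it is negative. We construct a $C^1$ function, with $O(s^{-n})$ in place of $o(s^{-n})$, such that every linear perturbation of it has a stationary point which is not a local minimizer, although the second-order Dini derivative there is $+\infty$ in every nonzero direction. Its gradient can have any prescribed modulus of continuity $\omega$ with $\omega(t)/t\to+\infty$ as $t\to+0$.

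**Keywords** Nonsmooth optimization · Second-order Dini and Hadamard derivatives · Isolated local minimizer of order two · Generic optimality conditions · Lusin's condition (N)

## 1 Introduction

A second-order Dini derivative examines a function along one ray. Ginchev and Ivanov [5] and Ivanov [7] obtained sufficient conditions for an isolated local minimum of order two in terms of this derivative. These conditions hold for $C^{1,1}$ data, but not for all $C^1$ data. Two remedies are named in Ivanov [8]: to weaken the notion of a minimizer, or to change the derivative. That paper takes the second way and introduces a derivative of Hadamard type. In the unconstrained case Bednařík and Pastor [1] kept the Dini derivative and relaxed $C^{1,1}$ to $\ell$-stability, a Lipschitz-type condition at the point under examination (see also [9, Section 6]).

There is a third possibility, which is to keep both the derivative and the minimizer and to perturb the problem. The counterexamples in [5,9] concern one point of one problem. *Is the Hadamard derivative needed only for exceptional problems?* To make the question precise we consider the family

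$$\text{Minimize } f_0(x)-\langle v,x\rangle\ \text{ subject to } x\in X,\ \ f_i(x)\le u_i,\quad i=1,\dots,m. \tag{$P_{v,u}$}$$

Throughout the paper $X\subseteq\mathbf R^n$ is open, $n\ge2$, $m\ge0$, and $f_0,\dots,f_m\in C^1(X)$.

Generic second-order conditions are known for smooth data (Spingarn and Rockafellar [18]) and for semi-algebraic data (Drusvyatskiy, Ioffe and Lewis [4]). For rougher data the difficulty is that the gradient may violate Lusin's condition (N), that is, it may send a null set onto a set of positive measure. Condition (N) holds for continuous maps in $W^{1,p}$ with $p>n$ [15], for Hölder continuous maps in $W^{1,n}$ [13], and for gradients of convex $W^{2,n}$ functions (see [12]). It fails for some continuous maps in $W^{1,n}$ [13]. Closely related is the maximum principle of Bony [2] and Lions [11], in which the exponent $n$ is optimal. That principle starts from a true local extremum, whereas we have information only along rays, with no uniformity in the direction.

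In Section 2 we prove that the Dini conditions characterize the local minimizers among the Karush–Kuhn–Tucker points for almost all $(v,u)$ in two situations. In Theorem 1 the objective function satisfies a condition slightly weaker than $W^{2,n}_{\rm loc}$, and the constraints lie in $W^{2,p}_{\rm loc}$, $p>n-1$. In Theorem 2 the Dini derivatives are finite. In Section 3 we construct a function for which the Dini conditions accept a false minimizer for every $v$ (Theorem 3). It follows that the assumption on the objective function is sharp, and that for $n\ge3$ the exponent $n-1$ cannot be lowered. We do not decide the case of constraints in $W^{2,n-1}_{\rm loc}$, and we do not treat the Fritz John form of the conditions.

We now fix the notation. The symbol $|A|$ stands for the outer Lebesgue measure of $A$, and $B(x,r)$ is an open ball. The letters $C$ and $c$ denote positive constants which may change from line to line.

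**Definition 1** The lower second-order Dini derivative of $f\in C^1(X)$ is
$$f''_D(x,d)=\liminf_{t\to+0}2t^{-2}\big(f(x+td)-f(x)-t\langle\nabla f(x),d\rangle\big)\in[-\infty,+\infty].$$
When the limit exists, we call it the second-order Dini derivative. The derivative of Hadamard type from [8] is
$$f''_-(x,d)=\liminf_{(t,d')\to(+0,d)}2t^{-2}\big(f(x+td')-f(x)-tf^0(x,d)\big),$$
where the Clarke derivative $f^0(x,d)$ equals $\langle\nabla f(x),d\rangle$ in our setting.

Let $x$ be feasible for $(P_{v,u})$, and put $I(x)=\{i\ge1\mid f_i(x)=u_i\}$. A *multiplier* at $x$ is a vector $\lambda\in\mathbf R^m$, $\lambda\ge0$, such that $\lambda_i=0$ for $i\notin I(x)$ and $\nabla L_\lambda(x)=0$, where
$$L_\lambda=f_0-\langle v,\cdot\rangle+\sum_{i=1}^m\lambda_if_i .$$
If a multiplier exists, then $x$ is a *KKT point*. A direction $d$ is *critical* if $\langle\nabla f_0(x)-v,d\rangle\le0$ and $\langle\nabla f_i(x),d\rangle\le0$ for $i\in I(x)$. The point $x$ is an *isolated local minimizer of order two* if the objective function at all feasible $y$ near $x$ exceeds its value at $x$ by at least $c\|y-x\|^2$.

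**Definition 2** We say that the Dini test is *exact* at a KKT point $x$ if the following statements are either all true or all false:

(a) for every critical $d\neq0$ there is a multiplier $\lambda$ with $(L_\lambda)''_D(x,d)\ge0$;

(b) for every critical $d\neq0$ there is a multiplier $\lambda$ with $(L_\lambda)''_D(x,d)>0$;

(c) $x$ is a local minimizer;

(d) $x$ is an isolated local minimizer of order two.

The test is exact for $(P_{v,u})$ if it is exact at every KKT point of this problem.

For $I\subseteq\{1,\dots,m\}$ define $\Sigma_I:X\times\mathbf R^I\to\mathbf R^n\times\mathbf R^I$ by
$$\Sigma_I(x,\lambda)=\Big(\nabla f_0(x)+\sum_{i\in I}\lambda_i\nabla f_i(x),\ (f_i(x))_{i\in I}\Big).$$
If $x$ is a KKT point with $I(x)=I$ and multiplier $\lambda$, then $(v,u_I)=\Sigma_I(x,\lambda_I)$.

**Definition 3** We call $A\subseteq X$ a *Taylor set* if there are $\varphi_0,\dots,\varphi_m\in C^2(\mathbf R^n)$ such that $f_i(y)-\varphi_i(y)=o(\|y-x\|^2)$ as $y\to x$, for all $x\in A$ and all $i$.

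We use two classical results.

**Calderón–Zygmund theorem** [3], [20, Chapter 3] *Let $f\in W^{2,p}_{\rm loc}(X)$ be continuous and $p>n/2$. Then for almost every $x$ there is a polynomial $P$ of degree at most two with $f(y)-P(y)=o(\|y-x\|^2)$. Moreover, almost all of $X$ is covered by countably many sets $\{f=\varphi\}$ with $\varphi\in C^2(\mathbf R^n)$.*

**Whitney extension theorem** [19, Chapter VI] *Let $f\in C^1(X)$, let $E\subset X$ be compact, and suppose that for all $x,x'\in E$*
$$\|\nabla f(x')-\nabla f(x)\|\le C\|x'-x\|,\qquad |f(x')-f(x)-\langle\nabla f(x),x'-x\rangle|\le C\|x'-x\|^2. \tag{1}$$
*Then some function in $C^{1,1}(\mathbf R^n)$ has the same values and gradients as $f$ on $E$.*

**Lemma 1** *If all $f_i$ belong to $W^{2,p}_{\rm loc}(X)$, $p>n/2$, then $X$ is the union of a null set and countably many Taylor sets.*

*Proof* Let $x$ be a density point of $\{f_i=\varphi\}$ at which $f_i$ has a second-order expansion. The second-order Taylor polynomial of $f_i-\varphi$ at $x$ is $o(\|y-x\|^2)$ along a set of density one, so it is zero. It remains to intersect the resulting sets for $i=0,\dots,m$. □

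## 2 Conditions for exactness under almost every perturbation

**Theorem 1** (Sobolev data) *Let $n-1<p<n$ and $f_0,\dots,f_m\in C^1(X)\cap W^{2,p}_{\rm loc}(X)$. Suppose that for every compact $K\subset X$*
$$\liminf_{s\to+\infty}\ s^{n-p}\int_{K\cap\{\|\nabla^2f_0\|>s\}}\|\nabla^2f_0\|^p\,dx=0. \tag{2}$$
*Then the Dini test is exact for $(P_{v,u})$ for almost all $(v,u)\in\mathbf R^n\times\mathbf R^m$.*

By the layer-cake formula, (2) holds whenever
$$|\{x\in K\mid\|\nabla^2f_0(x)\|>s\}|=o(s^{-n}). \tag{3}$$
In particular, it holds for $f_0\in W^{2,n}_{\rm loc}(X)$.

The proof rests on three lemmas. The first is the argument of [18], applied on a Taylor set.

**Lemma 2** *Let $A$ be a Taylor set. For almost all $(v,u)$ the Dini test is exact at every KKT point of $(P_{v,u})$ which lies in $A$.*

*Proof* Form the maps $\Sigma_I$ with $\varphi_i$ in place of $f_i$. They are $C^1$ maps between spaces of equal dimension. Their critical values form null sets by Sard's theorem, and the images of the hyperplanes $\{\lambda_i=0\}$, $i\in I$, are null too. Discard all $(v,u)$ such that $(v,u_I)$ belongs to one of these sets for some $I$.

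Let $x\in A$ be a KKT point of a remaining problem, with $I=I(x)$ and multiplier $\lambda$. Let $J$ be the matrix with rows $\nabla f_i(x)$, $i\in I$, and let $H=\nabla^2\varphi_0(x)+\sum\lambda_i\nabla^2\varphi_i(x)$. Then $\lambda_i>0$ for $i\in I$, and the matrix
$$\begin{pmatrix}H&J^T\\ J&0\end{pmatrix}$$
is nonsingular. Hence the rows of $J$ are independent, the multiplier is unique, the critical directions form the subspace $\ker J$, and the quadratic form of $H$ is nondegenerate on $\ker J$. Also
$$L_\lambda(x+y)=L_\lambda(x)+\tfrac12\langle Hy,y\rangle+o(\|y\|^2). \tag{4}$$
Thus both (a) and (b) mean that $H$ is positive definite on $\ker J$.

Assume (c) and let $d\in\ker J$. The implicit function theorem gives a feasible curve $x+td+o(t)$ on which $f_i=u_i$ for $i\in I$. On this curve the objective function differs from $L_\lambda$ by a constant. By (4), $\langle Hd,d\rangle\ge0$, so (a) holds.

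If (d) fails, then there are feasible points $x_k=x+t_kd_k$ with $t_k\to+0$, $\|d_k\|=1$, $d_k\to d$, at which the increment of the objective function is at most $t_k^2/k$. Then $d$ is critical and $L_\lambda(x_k)-L_\lambda(x)\le t_k^2/k$. By (4), $\langle Hd,d\rangle\le0$, so (b) fails. Finally, (d) implies (c). □

For a function $h\ge0$ and a ball or cube $B$ we write $[h]_B=(|B|^{-1}\int_Bh^p)^{1/p}$. The next lemma deals with the points at which some constraint is active. It is akin to the estimates behind the coarea formula for Sobolev maps [14], and its proof uses a standard chaining argument (compare [6]).

**Lemma 3** *Let all $f_i$ belong to $C^1(X)\cap W^{2,p}_{\rm loc}(X)$, $p>n-1$. If $N\subset X$ is null and $I\ne\emptyset$, then $\Sigma_I(N\times\mathbf R^I)$ is null.*

*Proof* We may assume that $N$ lies in an open set $X'$ with compact closure in $X$, and restrict $\lambda$ to a bounded set $\Lambda$. Let $k\geq1$ be the number of elements of $I$. Put $g=(\nabla f_0,\dots,\nabla f_m)$ and $h=\|Dg\|$. Let $Q\subset X'$ be a dyadic cube of side $r\le1$, and let $g_Q$ be the mean of $g$ over $Q$. We prove that
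$$|\Sigma_I(Q\times\Lambda)|\le C\int_Q(1+h^p). \tag{5}$$
This suffices, because $N$ can be covered by disjoint cubes of this kind with arbitrarily small total measure.

Let $\tau\ge r$. Suppose that $\|g-g_Q\|\le2\tau$ on a set $A\subseteq Q$, and that $A$ is covered by subcubes of $Q$ with sides $r_j$. On $A\times\Lambda$ the first component of $\Sigma_I$ is bounded and stays within distance $C\tau$ of a fixed affine subspace of dimension $\min(k,n)$. The second component lies in a set of measure at most $C\sum r_j^k\le Cr^{k-1}\sum r_j$. Since $r\le\min(\tau,1)$, we obtain
$$|\Sigma_I(A\times\Lambda)|\le C\tau^{\max(n-k,0)}r^{k-1}\sum r_j\le C\tau^{n-1}\sum r_j. \tag{6}$$
In particular, the set $\{x\in Q\mid\|g(x)-g_Q\|\le r\}$ contributes at most $Cr^n$ to (5).

Now let $\tau=2^lr$, $l=0,1,\dots$, and $A_\tau=\{x\in Q\mid\tau<\|g(x)-g_Q\|\le2\tau\}$. For $x\in A_\tau$, the continuity of $g$ and the Poincaré inequality give
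$$\tau\le C\sum r'[h]_{Q'},$$
where the sum runs over the dyadic cubes $Q'\subseteq Q$ containing $x$, and $r'$ is the side of $Q'$. Put $\gamma=1-(n-1)/p>0$. Since $\sum(r'/r)^\gamma\le C$, one of these cubes satisfies $r'[h]_{Q'}\ge c\tau(r'/r)^\gamma$, that is,
$$r'\le C\tau^{-p}r^{p-n+1}\int_{Q'}h^p .$$
The maximal dyadic subcubes with this property are disjoint and cover $A_\tau$. By (6), the contribution of $A_\tau$ is at most $C2^{-l(p-n+1)}\int_Qh^p$. Summing over $l$ we get (5). □

When no constraint is active, we use the information which the Dini test provides. Baire's theorem turns it into a uniform estimate on a double cone, as in the study of functions continuous along lines [17].

**Lemma 4** *Let $n/2<p<n$, and let $f=f_0\in C^1(X)\cap W^{2,p}_{\rm loc}(X)$ satisfy (2). Let $N\subset X$ be a null set such that $f''_D(x,d)>-\infty$ for all $x\in N$ and all $d$. Then $\nabla f(N)$ is null.*

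*Proof* $1^0$) Fix $x\in N$. For large integers $k$ consider the set of all $d$ in the closed unit ball such that
$$f(x+td)\ge f(x)+t\langle\nabla f(x),d\rangle-kt^2\quad\text{for } |t|\le1/k. \tag{7}$$
These sets are closed and cover the unit ball, so one of them contains a ball with rational centre and radius. Hence $N$ is a countable union of sets $E$ of the following kind. There are $k$ and a ball $D\subseteq B(0,1)$ such that (7) holds for all $x\in E$, $d\in D$, and the closed $1/k$-neighbourhood $K$ of $E$ is a compact subset of $X$. We fix such a set $E$ and put $h=\|\nabla^2f\|$.

$2^0$) Let $B(a,2r)\subseteq K$ and $r\le1/k$. Since $2p>n$, the Sobolev and Poincaré inequalities give an affine function $P$ with $|f-P|\le Cr^2[h]_{B(a,2r)}$ on $B(a,2r)$. For $x\in E\cap B(a,r)$ we apply (7) with $t=\pm r$ and obtain
$$|\langle\nabla f(x)-\nabla P,d\rangle|\le Cr\big(1+[h]_{B(a,2r)}\big),\qquad d\in D.$$
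As $D$ is a ball, the same bound with another constant holds for $\|\nabla f(x)-\nabla P\|$. Therefore
$$|\nabla f(E\cap B(a,r))|\le Cr^n\big(1+[h]_{B(a,2r)}\big)^n. \tag{8}$$

$3^0$) Let $s$ be large. Choose an open set $U\supseteq E$ with $|U|\le s^{-n-1}$, and put $\tilde h=h+2s\mathbf 1_U$. The integral $\int_K\tilde h^p$ is bounded independently of $s$. For $x\in E$ let $r_x$ be the largest $r\le1/k$ with $[\tilde h]_{B(x,r)}\ge s$. It exists because $x\in U$. We have $r_x^n\le Cs^{-p}$, so $10r_x\le1/k$ when $s$ is large. By maximality, $[h]_{B(x,10r_x)}\le s$.

The Vitali covering lemma gives disjoint balls $B_j=B(x_j,r_{x_j})$ whose fivefold enlargements cover $E$. By (8), $|\nabla f(E)|\le Cs^n\sum|B_j|$. On the other hand,
$$s^p|B_j|\le\int_{B_j}\tilde h^p\le2^{-p}s^p|B_j|+\int_{B_j\cap\{\tilde h>s/2\}}\tilde h^p .$$
Consequently
$$|\nabla f(E)|\le Cs^{n-p}\int_{K\cap\{\tilde h>s/2\}}\tilde h^p\le Cs^{n-p}\int_{K\cap\{h>s/2\}}h^p+Cs^n|U|.$$
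By (2), the right-hand side tends to zero along a sequence $s\to+\infty$. □

*Proof of Theorem 1* We have $p>n-1\ge n/2$. By Lemma 1, $X$ is the union of a null set $N$ and countably many Taylor sets. Let $N'$ consist of those $x\in N$ at which $(f_0)''_D(x,d)>-\infty$ for all $d$. Discard the parameters $(v,u)$ which are exceptional in Lemma 2 for one of the Taylor sets. Discard also those with $(v,u_I)\in\Sigma_I(N\times\mathbf R^I)$ for some $I\ne\emptyset$, and those with $v\in\nabla f_0(N')$. By Lemmas 2–4 we have discarded a null set.

Let $x$ be a KKT point of a remaining problem. If $x\notin N$, then the test is exact at $x$ by Lemma 2. If $x\in N$, then $I(x)=\emptyset$, so $\nabla f_0(x)=v$ and $x\notin N'$. Every direction is critical, and $(f_0)''_D(x,d)=-\infty$ for some $d$. Hence (a)–(d) are all false. □

No Sobolev regularity is needed at the points where the Dini derivatives are finite.

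**Theorem 2** (Finite Dini derivatives) *Let $f_0,\dots,f_m\in C^1(X)$. Let $Y$ be the set of points at which every $f_i$ has a finite second-order Dini derivative in every direction. Then for almost all $(v,u)$ the Dini test is exact at every KKT point of $(P_{v,u})$ which lies in $Y$.*

*Proof* Put $\ell_{i,x}(y)=f_i(x)+\langle\nabla f_i(x),y-x\rangle$. Baire's theorem, used as in Lemma 4, and the continuity of the gradients show that $Y$ is covered by countably many compact sets $E\subset X$ of the following kind. There are $k$ and a ball $D=B(d_0,2\rho)\subseteq B(0,1)$ such that $\operatorname{diam}E\le\rho/k$ and
$$|f_i-\ell_{i,x}|\le kt^2\ \text{ on } x+tD\qquad(x\in E,\ 0<t\le1/k,\ 0\le i\le m). \tag{9}$$

Let $x,x'\in E$, $r=\|x-x'\|>0$ and $t=r/\rho$. The ball $B(x+td_0,r)$ lies in both $x+tD$ and $x'+tD$. On this ball the affine function $\ell_{i,x}-\ell_{i,x'}$ is bounded by $Cr^2$. Hence its gradient is bounded by $Cr$, and its value at $x'$ by $Cr^2$. This is (1). Let $\tilde f_i\in C^{1,1}(\mathbf R^n)$ be the Whitney extensions.

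Let $x$ be a density point of $E$ and $0<\eta<1$. For $y$ close to $x$ and $t=\eta\|y-x\|$, the ball $y-tD$ contains a point $x'\in E$. By (9),
$$|f_i(y)-\tilde f_i(y)|\le|f_i(y)-\ell_{i,x'}(y)|+|\ell_{i,x'}(y)-\tilde f_i(y)|\le C\eta^2\|y-x\|^2 .$$
Thus $f_i(y)-\tilde f_i(y)=o(\|y-x\|^2)$. Lemma 1, applied to the functions $\tilde f_i$, now shows that $E$ is the union of a null set $N$ and countably many Taylor sets for the $f_i$.

By (1), every $\Sigma_I$, including $\Sigma_\emptyset$, is locally Lipschitz on $E\times\mathbf R^I$. Hence the sets $\Sigma_I(N\times\mathbf R^I)$ are null, and for almost all $(v,u)$ no KKT point lies in $N$. Lemma 2 completes the proof. □

## 3 Failure under every linear perturbation

**Theorem 3** (A false minimizer for every $v$) *Let $n\ge2$, and let $\omega:(0,+\infty)\to(0,+\infty)$ be nondecreasing, with $\omega(t)/t\to+\infty$ as $t\to+0$. There is $f\in C^1(\mathbf R^n)$ with the following properties.*

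(i) *$\|\nabla f(x)-\nabla f(y)\|\le C\omega(\|x-y\|)$ whenever $0<\|x-y\|\le1$.*

(ii) *$f\in W^{2,p}_{\rm loc}(\mathbf R^n)$ for $1\le p<n$, and $|\{x\in K\mid\|\nabla^2f(x)\|>s\}|\le C_Ks^{-n}$ for all compact $K$ and all $s>0$.*

(iii) *For every $v\in\mathbf R^n$ the function $g=f-\langle v,\cdot\rangle$ has a stationary point $x$ such that $g''_-(x,e_1)=-\infty$, where $e_1=(1,0,\dots,0)$, and*
$$\lim_{t\to+0}t^{-2}\big(g(y(t))-g(x)\big)=+\infty \tag{10}$$
*for every arc $y(t)=x+td+O(t^{1+\alpha})$ with $d\ne0$ and $\alpha>0$.*

Thus $x$ satisfies (b) and is not a local minimizer. The derivative of [8] rejects this point, while every ray and every parabola $x+td+t^2z$, $d\neq0$, accepts it.

The construction is of Cantor type, like Ponomarev's example for condition (N) [16]. In each region where the function is quadratic we dig a lattice of narrow holes with quadratic bottoms. For a given $v$ we descend into a hole whose neighbour is lower. The lattice is turned at each step, so that a fixed ray meets lower neighbours only finitely many times.

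*Proof* We first obtain (iii) for $v\in[-1,1]^n$.

$1^0$) *Parameters.* Put
$$\kappa=n+1,\qquad\Delta=[1,2]\times[0,1]^{n-1},\qquad\mathcal K=\{k\in\mathbf Z^n\mid0<\|k\|\le4\kappa+1\}.$$
Then $1\le\|w\|\le\kappa$ for $w\in\Delta$. Since $n\ge2$, there is a skew-symmetric matrix $T$ with $Tk\ne0$ for all $k\in\mathcal K$. As $Tk\perp k$, we have $e^{tT}k\notin\mathbf Rk$ for small $t>0$. Hence there are rotations $R_j\to\mathrm{Id}$ and numbers $1/4\ge\varepsilon_1\ge\varepsilon_2\ge\dots\to0$ such that $\operatorname{dist}(R_jk,\mathbf Rk)>2\varepsilon_j>0$ for $k\in\mathcal K$. For every fixed $d\ne0$ it follows that
$$\operatorname{dist}(R_jk,\mathbf Rd)>2\varepsilon_j\quad\text{for all } k\in\mathcal K\text{ and all large } j. \tag{11}$$
Indeed, if $k$ is parallel to $d$, this is our choice. Otherwise the left-hand side has a positive limit.

Put $\mathcal A_0=\{1\}$. For $j\ge1$ choose a finite set $\mathcal A_j$ of powers of $4$, with $N_j$ elements, such that
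$$N_j\ge\varepsilon_{j+1}^{-2n},\qquad\min\mathcal A_j\ge32\kappa^2\varepsilon_j^{-1}\max\mathcal A_{j-1}. \tag{12}$$
Write $\bar a_j=\max\mathcal A_j$.

Fix a smooth $\chi:[0,+\infty)\to[0,1]$, equal to $1$ on $[0,1/2]$ and to $0$ on $[1,+\infty)$. For $0<\sigma\le\varepsilon/2\le1/8$ define
$$\theta_\sigma(r)=\begin{cases}4\kappa r^2/\sigma,&r\le\sigma,\\ 8\kappa r-4\kappa\sigma,&r\ge\sigma,\end{cases}\qquad\psi_{\varepsilon,\sigma}(y)=\chi(\|y\|/\varepsilon)\big(\theta_\sigma(\|y\|)-4\kappa^2\big).$$
The function $\psi=\psi_{\varepsilon,\sigma}$ is $C^{1,1}$, vanishes outside $B(0,\varepsilon)$, and satisfies $\psi(0)=-4\kappa^2\le\psi\le0$. Moreover,
$$\psi(y)+4\kappa^2\ge\theta_\sigma(\|y\|)\ge\kappa\|y\|\quad\text{for }\sigma/4\le\|y\|\le\varepsilon, \tag{13}$$
and almost everywhere
$$\|\nabla^2\psi(y)\|\le C/\|y\|\ \ \text{for }\sigma\le\|y\|\le\varepsilon/2,\qquad\|\nabla^2\psi(y)\|\le C\varepsilon^{-2}\ \ \text{for }\|y\|\ge\varepsilon/2, \tag{14}$$
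with $C$ independent of $\varepsilon$ and $\sigma$.

$2^0$) *Construction.* We define functions $F_j\in C^{1,1}(\mathbf R^n)$ and finite families of disjoint open balls, called *wells of level $j$*. Each well $W$ of level $j$ has a *curvature* $a\in\mathcal A_j$, such that $\nabla^2F_j=a\,\mathrm{Id}$ on $W$. It also has a *core*, which is a closed cube $Q\subset W$. We put $\mu(W)=a^n|Q|$. We start with $F_0(y)=\|y\|^2/2$ and one well $W_0=B(0,2\sqrt n)$ with core $[-1,1]^n$.

Suppose that level $j-1$ is built, and let $\tau_j>0$ be small. Let $W$ be a well of level $j-1$ with curvature $a$ and core $Q$. Take all points $z$ of the lattice $\tau_jR_j\mathbf Z^n$ with $\operatorname{dist}(z,Q)\le\kappa\tau_j$. Assign to them the values $a'\in\mathcal A_j$ in cyclic order. For each such $z$ put
$$\sigma=\frac{8\kappa a}{a'-a},\qquad W'=B(z,\sigma\tau_j),\qquad Q'=z+\frac a{a'}\,\tau_jR_j\Delta .$$
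By (12), $\sigma\le16\kappa a/a'\le\varepsilon_j/2$. We call $W'$ a *child* of $W$. It has curvature $a'$ and core $Q'$, and
$$Q'\subset B(z,\sigma\tau_j/8),\qquad|W'|\le C|Q'|,\qquad\mu(W')=(a\tau_j)^n. \tag{15}$$
Let $\phi_j$ be the sum of the functions
$$y\mapsto a\tau_j^2\,\psi_{\varepsilon_j,\sigma}\big((y-z)/\tau_j\big)$$
over all children of all wells of level $j-1$, and put $F_j=F_{j-1}+\phi_j$. For small $\tau_j$ the holes $B(z,\varepsilon_j\tau_j)$ lie in the parent well, and they are pairwise disjoint. On $W'$ the Hessian of $F_j$ is $(a+8\kappa a/\sigma)\mathrm{Id}=a'\,\mathrm{Id}$, as required.

The cubes $z+\tau_jR_j\Delta$ do not overlap, cover $Q$, and lie within distance $2\kappa\tau_j$ of $Q$. So for small $\tau_j$ every parent $W$ has at least $N_j$ children, and the sum of $\mu$ over them is at most $(1+2^{-j})\mu(W)$. Each value $a'$ goes to a fraction at most $2/N_j$ of these children. Therefore
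$$\sum_{\text{level } j}\mu(W')\le C,\qquad\sum_{\text{curvature } a'}\mu(W')\le C\varepsilon_{j+1}^{2n}\quad(a'\in\mathcal A_j), \tag{16}$$
with $C$ independent of $j$.

The possible pairs $(a,a')$ at level $j$ form a finite set which was fixed in $1^0$). Hence there is $M_j$, independent of $\tau_1,\tau_2,\dots$, such that $|\phi_j|\le M_j\tau_j^2$, $\|\nabla\phi_j\|\le M_j\tau_j$, and $\nabla\phi_j$ is $M_j$-Lipschitz. Put $\delta_j=\tau_j/\bar a_j$. Choosing the $\tau_j$ successively small enough, we can also ensure for all $j\ge1$ that
$$\tau_j\le\varepsilon_j^{\,j},\qquad\kappa\sum_{i>j}\tau_i\le\delta_j,\qquad\sum_{i>j}M_i\tau_i^2\le\delta_j^2/100, \tag{17}$$
that $M_j\tau_j\le2^{-j}$, and that $2M_jt\le2^{-j}\omega(t)$ for $0<t\le\tau_j$.

Then $\phi=\sum\phi_j$ converges in $C^1$ and vanishes outside $W_0$. For $t=\|x-y\|>0$ we have
$$\|\nabla\phi_j(x)-\nabla\phi_j(y)\|\le2M_j\min(t,\tau_j)\le2^{-j}\omega(t).$$
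Since $t\le C\omega(t)$ on $(0,1]$, the function $f=F_0+\phi$ satisfies (i). All $\phi_i$ are nonpositive, so
$$F_j-\delta_j^2/100\le f\le F_j . \tag{18}$$

$3^0$) *The Hessian.* We show that $|\{y\in W_0\mid\|\nabla^2F_J(y)\|>s\}|\le Cs^{-n}$, uniformly in $J$. For a well $W'$ of level $j\ge1$ with centre $z$, call $B(z,\varepsilon_j\tau_j/2)\setminus W'$ its *collar*. The ball $W_0$ is covered by sets of two kinds. The first kind consists of the wells of level $J$, and of the wells of lower levels with their children and the collars of these children removed. The second kind consists of the collars of levels at most $J$.

On a set of the first kind, coming from a well of curvature $a\in\mathcal A_j$, (14) gives $\|\nabla^2F_J\|\le Cb$, where $b=a\varepsilon_{j+1}^{-2}$. By (15) and (16), the wells of curvature $a$ have total measure at most $Cb^{-n}$. When $a$ runs through $\bigcup\mathcal A_j$ in increasing order, each $b$ is at least four times the preceding one. So these sets contribute at most $\sum_{b>s/C}Cb^{-n}\le Cs^{-n}$.

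On the collar of a well $W'$ of level $j$, whose parent has curvature $a$, (14) gives
$$\|\nabla^2F_J(y)\|\le Ca\tau_j/\|y-z\|\le C_1\bar a_j ,$$
with a fixed constant $C_1$. By (15), this collar contributes at most $C\mu(W')s^{-n}$. By (16), each level contributes at most $Cs^{-n}$. Let $j\geq1$ be the first index with $C_1\bar a_j>s$. The earlier levels contribute nothing, and the levels $j$ and $j+1$ contribute at most $Cs^{-n}$. All later collars lie in the wells of level $j+1$, whose total measure is at most $C\bar a_j^{-n}\le Cs^{-n}$. This proves the uniform estimate.

It follows that $\nabla^2F_J$ is bounded in $L^p_{\rm loc}$ for $1<p<n$, whence $f\in W^{2,p}_{\rm loc}$. Outside the wells of level $J$ we have $f=F_J$, and the total measure of these wells tends to zero. Hence the estimate passes to $f$, and (ii) holds.

$4^0$) *The point $x$.* Fix $v\in[-1,1]^n$ and put $x_0=v$, $a_0=1$. Suppose that $x_{j-1}$ lies in the core of a well $W_{j-1}$ of level $j-1$ and curvature $a_{j-1}$, and that $\nabla F_{j-1}(x_{j-1})=v$. Write
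$$x_{j-1}=z_j+\tau_jw_j,\qquad z_j\in\tau_jR_j\mathbf Z^n,\quad w_j\in R_j\Delta .$$
Both $z_j$ and $y_j=z_j+\tau_jR_je_1$ are within distance $\kappa\tau_j$ of $x_{j-1}$, so both are centres of children of $W_{j-1}$. Let $W_j=B(z_j,\rho_j)$, $\rho_j=\sigma_j\tau_j$, be the child centred at $z_j$, and let $a_j$ be its curvature. The point
$$x_j=z_j+(a_{j-1}/a_j)\,\tau_jw_j$$
lies in the core of $W_j$, and $\nabla F_j(x_j)=v$.

We have $\|x_j-x_{j-1}\|\le\kappa\tau_j$. Hence $x_j$ converges to a point $x$, and $\nabla f(x)=v$. By (15) and (17),
$$\|x-x_j\|\le\delta_j\le\|x_j-z_j\|\le\rho_j/8,\qquad\text{so}\qquad\|x-z_j\|\le\rho_j/4. \tag{19}$$

Put $G_j=F_j-\langle v,\cdot\rangle$. On $W_j$ this function equals $G_j(x_j)+a_j\|\cdot-x_j\|^2/2$. Thus (19) gives $G_j(x_j)\le G_j(x)\le G_j(z_j)$, and (12) gives $G_j(z_j)-G_j(x_j)\le a_{j-1}\tau_j^2/8$. Together with (18) this yields
$$G_j(z_j)-\tfrac14a_{j-1}\tau_j^2\le g(x)\le G_j(z_j). \tag{20}$$
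For $y=z_j+\tau_j\eta\in W_{j-1}$ we have
$$G_j(y)-G_j(z_j)=a_{j-1}\tau_j^2\Big(\tfrac12\|\eta\|^2-\langle w_j,\eta\rangle+\Psi(\eta)\Big), \tag{21}$$
where $\Psi(\eta)=4\kappa^2+\phi_j(y)/(a_{j-1}\tau_j^2)\ge0$.

$5^0$) *The Hadamard derivative.* At $y=y_j$ we have $\eta=R_je_1$, $\Psi(\eta)=0$ and $\langle w_j,\eta\rangle\ge1$. By (18), (20) and (21),
$$g(y_j)\le G_j(z_j)-\tfrac12a_{j-1}\tau_j^2\le g(x)-\tfrac14a_{j-1}\tau_j^2 .$$
By (19), $(y_j-x)/\tau_j\to e_1$. Since $a_{j-1}\to+\infty$, we obtain $g''_-(x,e_1)=-\infty$.

$6^0$) *The arcs.* Let $y=y(t)$ be as in (iii), with $t>0$ small. Define $j$ by
$$\rho_j/2\le\|y-x\|<\rho_{j-1}/2 .$$
Then $j\to\infty$ as $t\to+0$. By (19), $y\in W_{j-1}$ and $\|y-z_j\|\ge\|y-x\|/2\ge\rho_j/4$. In particular, $\|\eta\|\ge\sigma_j/4$. We claim that, for small $t$, the bracket in (21) is at least $\|\eta\|^2/4$. There are three cases.

$6.1^0$) If $\|\eta\|\ge4\kappa$, the claim follows from $\|w_j\|\le\kappa$ and $\Psi\ge0$.

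$6.2^0$) If $\|\eta\|\le\varepsilon_j$, it follows from (13).

$6.3^0$) Let $\varepsilon_j<\|\eta\|<4\kappa$. Then $t\le C\tau_j$, where $C$ depends on the arc. By (17) and (19), for large $j$
$$\operatorname{dist}(\eta,\mathbf Rd)\le\sigma_j/4+C\tau_j^\alpha\le\varepsilon_j .$$
In view of (11), $\eta$ is at distance greater than $\varepsilon_j$ from the whole lattice $R_j\mathbf Z^n$. Hence $\phi_j(y)=0$ and $\Psi(\eta)=4\kappa^2\ge\kappa\|\eta\|$, which gives the claim.

Using (18), (20), (21) and $\delta_j\le\rho_j\le2\|y-x\|$, we conclude that
$$g(y)-g(x)\ge\tfrac14a_{j-1}\|y-z_j\|^2-\tfrac1{100}\delta_j^2\ge\Big(\tfrac1{16}a_{j-1}-\tfrac1{25}\Big)\|y-x\|^2 .$$
This proves (10).

$7^0$) *Arbitrary $v$.* Let $r=2\sqrt n$. Take a smooth function $\beta$ supported in $B(0,2r)$ and equal to $(\frac12-\frac1{8r})\|y\|^2$ on $W_0=B(0,r)$. Put
$$\tilde f(y)=\frac{\|y\|^2}{8r}+\sum_{k\in\mathbf Z^n}(\beta+\phi)(y-4rk).$$
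This function satisfies (i) and (ii). For $y\in W_0$ we have $\tilde f(4rk+y)=f(y)+\langle k,y\rangle+2r\|k\|^2$. Hence $\tilde f$ satisfies (iii) for all $v\in k+[-1,1]^n$ and all $k\in\mathbf Z^n$, that is, for all $v$. □

Theorem 3 shows that $o$ cannot be replaced by $O$ in (3), and that the finiteness assumption cannot be dropped from Theorem 2. Together with Theorem 1 it also gives an exact integral criterion. The same integral is known from the theory of mappings of finite distortion [10].

**Corollary 1** (Orlicz classes, unconstrained problems) *Let $\Phi:[0,+\infty)\to[0,+\infty)$ be nondecreasing. Suppose that for some $q>n-1$ and $t_0>0$ the function $\Phi(t)/t^q$ is positive and nondecreasing on $[t_0,+\infty)$. Let $m=0$ and $X=\mathbf R^n$. The following statements are equivalent:*

(A) *for every $f_0\in C^1\cap W^{2,1}_{\rm loc}$ with $\Phi(\|\nabla^2f_0\|)\in L^1_{\rm loc}$, the Dini test is exact for almost all $v$;*

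(B) $\displaystyle\int_{t_0}^{+\infty}\Phi(s)s^{-n-1}\,ds=+\infty$.

*Proof* Assume (B). Put $h=\|\nabla^2f_0\|$ and choose $p$ with $n-1<p<\min(q,n)$. Then $h\in L^p_{\rm loc}$. For compact $K$, Fubini's theorem and the monotonicity of $\Phi(t)/t^q$ give
$$\int_{t_0}^{+\infty}\frac{\Phi(s)}{s^{n+1}}\Big(s^{n-p}\int_{K\cap\{h>s\}}h^p\,dx\Big)ds=\int_{K\cap\{h>t_0\}}h^p\int_{t_0}^h\frac{\Phi(s)}{s^{p+1}}\,ds\,dx\le\frac1{q-p}\int_K\Phi(h)\,dx .$$
The last integral is finite, so (B) forces (2). Theorem 1 gives (A).

If (B) fails, then $\sum_{l\ge0}\Phi(2^{l+1})2^{-ln}<+\infty$. By Theorem 3(ii), the function $f$ constructed there has $\Phi(\|\nabla^2f\|)\in L^1_{\rm loc}$. By Theorem 3(iii), the test is exact for no $v$. □

For instance, (A) holds for $\Phi(t)=t^n/\log(e+t)$ and fails for $\Phi(t)=t^n/\log^2(e+t)$.

Our last example shows that, for $n\ge3$, constraints in $W^{2,p}_{\rm loc}$ with $p<n-1$ cannot be admitted in Theorem 1, even when the objective function is linear.

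**Example 1** Let $n\ge3$, and let $f:\mathbf R^{n-1}\to\mathbf R$ be given by Theorem 3. For $(z,y)\in\mathbf R^{n-1}\times\mathbf R$ put
$$f_0(z,y)=y,\qquad f_1(z,y)=f(z)-y .$$
Then $f_1\in C^1\cap W^{2,p}_{\rm loc}$ for $1\le p<n-1$. Take any $u\in\mathbf R$ and any $v=(v',v_n)$ with $v_n<1$, and put $\lambda=1-v_n$. Let $\bar z$ be the point of Theorem 3(iii) for the vector $v'/\lambda$. Then $\bar x=(\bar z,f(\bar z)-u)$ is a KKT point of $(P_{v,u})$ with multiplier $\lambda$, and
$$L_\lambda(z,y)=\lambda f(z)-\langle v',z\rangle .$$
A critical direction $d=(d',d_n)$ satisfies $d_n=\langle\nabla f(\bar z),d'\rangle$. So $d\ne0$ implies $d'\ne0$, and then $(L_\lambda)''_D(\bar x,d)=+\infty$. On the feasible surface $y=f(z)-u$ the objective function equals $L_\lambda-\lambda u$, so $\bar x$ is not a local minimizer. The Dini test therefore fails to be exact on a whole half-space of parameters.
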